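# A Short Proof of the Regret Bounds for Adaptive Stratified Monte Carlo Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the mean squared error of MC-UCB, a bandit strategy that distributes $n$ samples among $K$ strata with unknown variances. Carpentier, Munos and Antos (2015) proved three bounds on its total regret for sub-Gaussian strata: $\mathrm{poly}(\lambda_{\min}^{-1})\widetilde O(n^{-3/2})$, where $\lambda_{\min}$ is the smallest optimal sampling proportion; $\widetilde O(n^{-7/6})$ independently of $\lambda_{\min}$; and $\widetilde O(n^{-4/3})$ for symmetric distributions. We give a short proof of all three, for the same algorithm and parameter. The proof compares the estimation error in $L^2$ with a multiple of the sum of all standardized samples, so no covariance between strata has to be estimated. The bounds obtained are explicit, hold for every $n\ge 4K$, and no longer involve the smallest stratum weight.

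**Keywords:** stratified Monte Carlo, adaptive sampling, upper confidence bounds, martingales

## 1. Introduction

Suppose that an auditor wants to know the average error in a company's invoices and has time to inspect only $n$ of them. The invoices come from several offices, some consistent and others erratic. The best fixed plan inspects each office in proportion to its size times the standard deviation of its errors (Neyman, 1934). The auditor does not know these standard deviations and must learn them during the inspection. The sample sizes then depend on the data, so the averages from different offices may be biased and correlated. How much accuracy does this cost?

Asymptotically it costs nothing. Etoré and Jourdain (2010) designed an adaptive estimator that satisfies a central limit theorem with the optimal variance, and Morikawa et al. (2026) proved such a result for posterior sampling. Both proofs combine a martingale limit theorem with Slutsky's lemma.

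For a finite budget, Grover (2009) and Carpentier and Munos (2011) bounded a weighted sum of the mean squared errors (MSE) of the individual strata. The latter paper introduced MC-UCB. That criterion leaves out the cross product-terms between strata. Carpentier, Munos and Antos (2015), cited below as CMA, controlled these terms and obtained bounds on the MSE of the final estimate. This is their main result (CMA, Theorem 7), and we know of no other proof of it. Their argument analyzes the allocation twice, once for each regime, and then estimates the diagonal and off-diagonal terms of the squared error separately in each regime.

**Contributions.** We give a simpler proof of this theorem.

- We show that, for any strategy, a lower bound on the numbers of pulls implies a bound on the total MSE (Proposition 3). The proof needs only the orthogonality of martingale increments and the triangle inequality. It can be read as a finite-sample form of the Slutsky step of Etoré and Jourdain.
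- We obtain the required lower bound for MC-UCB, in both regimes at once, from a single pigeonhole argument (Lemma 2).
- We deduce the whole theorem in a slightly stronger form (Theorem 5). The only result we import is the concentration inequality of Maurer and Pontil (2009) for bounded i.i.d. samples, which the original proof also uses.

Section 2 fixes the notation. Section 3 recalls the algorithm and states the results. Section 4 compares the two proofs, and Section 5 concludes. Complete proofs are in the appendices.

## 2. Preliminaries

There are $K\ge2$ arms (strata) with known weights $w_k>0$ summing to one. Arm $k$ has distribution $\nu_k$, mean $\mu_k$ and variance $\sigma_k^2$. The target is $\mu=\sum_kw_k\mu_k$. Let $X_{k,i}\sim\nu_k$, for $k\le K$ and $i\le n$, be independent, and put $Y_{k,i}=X_{k,i}-\mu_k$.

In round $t$ a strategy uses its past observations to choose an arm $k_t$, and it observes the next unused sample of that arm. Let $T_{k,t}$ count the pulls of arm $k$ in the first $t$ rounds, and abbreviate $T_k=T_{k,n}$. We consider only strategies that pull every arm. The estimate is $\hat\mu_n=\sum_kw_k\hat\mu_{k,n}$, where $\hat\mu_{k,n}$ is the average of the $T_k$ samples of arm $k$. Thus

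$$\hat\mu_n-\mu=\sum_{k=1}^K D_k,\qquad D_k=w_k(\hat\mu_{k,n}-\mu_k)=\frac{w_k}{T_k}\sum_{i=1}^{T_k}Y_{k,i}.$$

We write $\|V\|_2=(\mathbb E V^2)^{1/2}$, $v_+=\max(v,0)$, and $\mathbb I\{\cdot\}$ for an indicator.

### 2.1 Optimal Allocation

As in CMA, assume that $\Sigma_w=\sum_kw_k\sigma_k$ is positive, and let

$$\lambda_k=\frac{w_k\sigma_k}{\Sigma_w},\qquad \lambda_{\min}=\min_k\lambda_k\le\frac1K.$$

Up to rounding, the best deterministic allocation is $T_k=\lambda_kn$, and its MSE is $\Sigma_w^2/n$. We allow $\lambda_{\min}=0$, with the convention $1/0=\infty$.

### 2.2 Definition of Regret

The *total regret* and the *weighted MSE regret* are

$$\bar R_n=\mathbb E\Big[\Big(\sum_kD_k\Big)^2\Big]-\frac{\Sigma_w^2}{n},\qquad R_n=\mathbb E\Big[\sum_kD_k^2\Big]-\frac{\Sigma_w^2}{n}.$$

They differ by the sum of the *cross product-terms* $\mathbb E[D_kD_q]$, $k\ne q$.

## 3. Analysis of the MC-UCB Allocation

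### 3.1 The Algorithm

For $s\ge2$, let $\hat\sigma_k(s)$ be the square root of the unbiased sample variance of $X_{k,1},\dots,X_{k,s}$. MC-UCB spends its first $2K$ rounds taking two samples from each arm. In every later round $t$ it pulls an arm that maximizes the index

$$B_{k,t}=\frac{w_k}{T_{k,t-1}}\Big(\hat\sigma_k(T_{k,t-1})+\frac{2\beta}{\sqrt{T_{k,t-1}}}\Big).$$

Ties are broken by any rule that sees the data only through the indices and the counts. This convention matters only in the symmetric case, where CMA (Appendix E.1) use it too.

### 3.2 Assumption on the Arms and Choice of $\beta$

**Assumption 1** *There are $c_1>0$ and $c_2\ge1$ such that $\mathbb P(|Y_{k,1}|\ge u)\le c_2e^{-u^2/c_1}$ for every arm $k$ and every $u>0$.*

Throughout, $n\ge4K$, and the parameter is the one in Equations 10 and 11 of CMA:

$$\beta=2\sqrt{c_1\log(c_2/\delta)\log(2/\delta)}+\frac{\sqrt{c_1n\delta\log(ec_2/\delta)}}{2(1-\delta)},\qquad\delta=n^{-9/2}.\tag{1}$$

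In particular, $\beta\le3\sqrt{c_1}\log(ec_2n^{9/2})$. Define

$$\xi=\Big\{|\hat\sigma_k(s)-\sigma_k|\le\frac{2\beta}{\sqrt s}\ \text{ for all }k\le K,\ 2\le s\le n\Big\},\qquad H=\max_{k\le K,\,i\le n}|Y_{k,i}|.$$

Since $|D_k|\le w_kH$, both $(\sum_kD_k)^2$ and $\sum_kD_k^2$ are at most $H^2$. The next lemma therefore handles the complement of $\xi$ for both regrets.

**Lemma 1** *Under Assumption 1, $\Sigma_w\le\beta$ and $\mathbb E[H^2\,\mathbb I\{\xi^C\}]\le\beta^2/n^2$.*

### 3.3 Bound on the Number of Pulls

The problem-dependent and problem-independent regimes are both described by

$$r=\min\Big\{\frac1{\sqrt{\lambda_{\min}n}},\ \Big(\frac Kn\Big)^{1/3}\Big\},\qquad\text{which satisfies}\qquad\sqrt{K/n}\le r\le1.\tag{2}$$

**Lemma 2** *Let Assumption 1 hold, and put $\eta=30\beta r$. On $\xi$, the allocation of MC-UCB satisfies*

$$\frac{w_k\sigma_k}{T_k}\le\frac{\Sigma_w+\eta}{n}\qquad\text{for every arm }k.\tag{3}$$

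### 3.4 From the Number of Pulls to the Loss

The following proposition is the central step. It uses neither the form of the algorithm nor the tail assumption.

**Proposition 3** *Consider any strategy, with arms of finite variance. Suppose that (3) holds on some event $\xi$ for some constant $\eta>0$, and let*

$$d=\eta\sqrt{\frac{\Sigma_w+\eta}{\lambda_{\min}\Sigma_w+\eta}}.$$

*Then*

$$\mathbb E\Big[\sum_kD_k^2\,\mathbb I\{\xi\}\Big]\le\frac{(\Sigma_w+\eta)^2}{n},\qquad \mathbb E\Big[\Big(\sum_kD_k\Big)^2\mathbb I\{\xi\}\Big]\le\frac{(\Sigma_w+\eta+Kd)^2}{n}.$$

For symmetric arms the first inequality suffices, by the following observation of CMA (Proposition 5), which we also reprove.

**Proposition 4** *If each $\nu_k$ is symmetric about its mean, then MC-UCB satisfies $\mathbb E[D_kD_q]=0$ for all $k\ne q$.*

### 3.5 Bounds on the Total Regret

**Theorem 5** *Let Assumption 1 hold and let $n\ge4K$. Then MC-UCB with the parameter (1) satisfies*

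$$\bar R_n\le2300\,K^2\beta^2\min\Big\{\frac1{\lambda_{\min}\,n^{3/2}},\ \frac{K^{1/6}}{n^{7/6}}\Big\}\tag{4}$$

*and*

$$R_n\le\frac{60\,\Sigma_w\beta r+901\,\beta^2r^2}{n}\le\frac{961\,\beta^2K^{1/3}}{n^{4/3}}.\tag{5}$$

*If each $\nu_k$ is symmetric about its mean, then the cross product-terms vanish, and $\bar R_n=R_n$ obeys (5).*

This contains all of Theorem 7 of CMA. Indeed, $\beta^2$ is bounded by a polynomial in $c_1$, $\log c_2$ and $\log n$, and $K\le1/\lambda_{\min}$. So (4) gives their $\widetilde O(n^{-3/2})$ and $\widetilde O(n^{-7/6})$ bounds, and (5) gives their $\widetilde O(n^{-4/3})$ bound for symmetric arms. We have not tried to optimize the constants.

## 4. Discussion of the Proof

### 4.1 What Is Retained

Several ideas come from Carpentier and Munos (2011) and CMA. These are the event $\xi$ and its treatment by truncation, the inspection of the last pull of an oversampled arm, and the use of $\sum_kT_k=n$ to turn lower bounds on the counts into upper bounds. The first inequality of Proposition 3 and the invariance of sample variances under reflection are also theirs. Everything we need from these ideas is proved below.

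### 4.2 What Is Simplified

CMA first expand the square. For each pair of arms they then compare $1/(T_kT_q)$ with a constant. This requires a filtration and a stopping-time argument for each arm, an orthogonality argument that orders the pulls of two arms, and a separate calculation for each regime.

We replace the random denominators before squaring. Let $Z_k$ be the sum of the standardized samples of arm $k$. Write (3) as $T_k\ge m_k$, and let $\Delta=n-\sum_km_k$ be the budget that these lower bounds leave unassigned. The error is a constant multiple of $\sum_k(m_k/T_k)Z_k$. Replacing each ratio by one gives $\sum_kZ_k$, whose second moment is at most $n$ for every strategy. The $L^2$ cost of this replacement on $\xi$ is at most

$$\frac{\Delta}{\sqrt{m_k+\Delta}}$$

for arm $k$. Keeping $m_k$ in the denominator leads to the rate $n^{-3/2}$, and discarding it leads to $n^{-7/6}$.

This estimate is useful even when $m_k=0$. We therefore do not need the additional lower bound of order $(w_kn)^{2/3}$ on $T_k$ (CMA, Equation 16). That bound is the source of the negative power of $\min_kw_k$ in their theorem, which is absent from (4). Their requirement that $n$ be large compared with $c_1$, $\log c_2$ and $1/\Sigma_w$ also disappears.

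Finally, we truncate the samples by clipping, where CMA condition on their being bounded. The change in standard deviation is then controlled by the triangle inequality, and the same tail integral bounds the loss outside $\xi$.

## 5. Conclusions

The total regret bounds for MC-UCB follow from one inequality on the numbers of pulls and one comparison in $L^2$. The comparison applies to any strategy, so it reduces the analysis of other allocation rules to proving (3) outside a negligible event. We do not settle the question, raised by CMA, of whether the exponent $7/6$ can be improved for general distributions.

## Appendices

Appendices A and B prove Lemmata 1 and 2. Appendix C proves Propositions 3 and 4, and Appendix D combines these results.

## Appendix A. Proof of the Bound Outside $\xi$

We use the following two-sided form of Theorem 10 of Maurer and Pontil (2009). Take $s\ge2$ i.i.d. variables with standard deviation $\sigma$ and values in an interval of length $c$, and let $\hat\sigma^2$ be their unbiased sample variance. For $0<\delta<1$, with probability at least $1-\delta$,

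$$|\hat\sigma-\sigma|\le c\sqrt{\frac{2\log(2/\delta)}{s-1}}.\tag{6}$$

**Proof of Lemma 1** Let $b=\sqrt{c_1\log(c_2/\delta)}$. Since $\log(1/\delta)\ge1$, we have $c_1\le b^2\le\beta^2/4$. By Assumption 1, each $Y=Y_{k,i}$ satisfies

$$\mathbb P(|Y|>b)\le\delta,\qquad\mathbb E(Y^2-b^2)_+\le\int_{b^2}^\infty c_2e^{-u/c_1}\,du=c_1\delta.\tag{7}$$

Hence $\sigma_k^2\le b^2+c_1\delta\le\beta^2$, and so $\Sigma_w\le\beta$.

Let $Y'$ be the point of $[-b,b]$ nearest to $Y$. Since $(Y-Y')^2\le(Y^2-b^2)_+$, the standard deviations of $Y$ and $Y'$ differ by at most $\|Y-Y'\|_2\le\sqrt{c_1\delta}$. By a union bound, with probability at least $1-2Kn\delta$, clipping changes no sample and (6) holds for the first $s$ clipped samples of arm $k$, for all $k$ and $2\le s\le n$. In that case

$$|\hat\sigma_k(s)-\sigma_k|\le2b\sqrt{\frac{2\log(2/\delta)}{s-1}}+\sqrt{c_1\delta}\le\frac{4b\sqrt{\log(2/\delta)}+\sqrt{c_1n\delta}}{\sqrt s}\le\frac{2\beta}{\sqrt s}.$$

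Thus $\mathbb P(\xi^C)\le2Kn\delta$. Finally, $H^2\le b^2+\sum_{k,i}(Y_{k,i}^2-b^2)_+$, so (7) gives

$$\mathbb E[H^2\,\mathbb I\{\xi^C\}]\le Kn\delta\,(2b^2+c_1)\le\beta^2/n^2.\qquad\blacksquare$$

## Appendix B. Proof of the Bound on the Number of Pulls

**Proof of Lemma 2** Work on $\xi$, and let $\tau=\max_kw_k\sigma_k/T_k>0$.

*Step 1. The last pull of an arm.* After the initialization, $B_{k,t}\ge w_k\sigma_k/T_k$ for every $k$. The arm that is pulled therefore has index at least $\tau$. If $T_k\ge3$, we can apply this to the last pull of arm $k$ and obtain

$$\tau s\le w_k\sigma_k+\frac{4\beta w_k}{\sqrt s},\qquad s=T_k-1\ge2.\tag{8}$$

*Step 2. Choice of the arm.* Put $x=(n-2K)\tau-\Sigma_w$, and note that $n\tau/2\le\Sigma_w+x$. We claim that

$$\tau\le14\beta/n\qquad\text{and}\qquad x\le16\beta r.\tag{9}$$

If $x\le0$, this follows from $\Sigma_w\le\beta$. Suppose that $x>0$. The numbers $\tau(T_k-2)-w_k\sigma_k$ sum to $x$, and so do the positive numbers $\frac x2(w_k+\frac1K)$. Choose $k$ for which the former is at least the latter. Then $T_k\ge3$, and with (8),

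$$w_k\sigma_k+\frac{xw_k}2+\frac x{2K}\ \le\ \tau s\ \le\ w_k\sigma_k+\frac{4\beta w_k}{\sqrt s}.\tag{10}$$

Comparing the two ends gives $x^2s\le64\beta^2$. As $s\ge2$, we get $x\le6\beta$, and hence $\tau\le14\beta/n$.

The left inequality in (10) also bounds $s$ from below in two ways, the first using $1/K\ge\lambda_{\min}$:

$$s\ge\frac{\lambda_{\min}(\Sigma_w+x)}{2\tau}\ge\frac{\lambda_{\min}n}4,\qquad s\ge\frac x{2K\tau}\ge\frac{xn}{28K\beta}.$$

Substituting these in $x^2s\le64\beta^2$ gives $x\le16\beta/\sqrt{\lambda_{\min}n}$ and $x^3\le1792\beta^3K/n\le(16\beta)^3K/n$. This proves (9).

*Step 3. Conclusion.* By (2) and $n\ge4K$, we have $K/n\le r/2$. Therefore

$$n\tau=\Sigma_w+x+2K\tau\le\Sigma_w+16\beta r+14\beta r.\qquad\blacksquare$$

## Appendix C. Proofs of the Bounds on the Loss

### C.1 General Distributions

**Proof of Proposition 3**

*Step 1. Standardized samples.* Let $\zeta_t$ be the sample observed in round $t$, centered by $\mu_{k_t}$ and divided by $\sigma_{k_t}$. Set $\zeta_t=0$ if $\sigma_{k_t}=0$. Given the past and $k_t$, this variable has mean zero and variance at most one. If each $h_t\in\{0,1\}$ is determined by the past and $k_t$, the terms $h_t\zeta_t$ are orthogonal, so

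$$\mathbb E\Big[\Big(\sum_{t=1}^nh_t\zeta_t\Big)^2\Big]\le\mathbb E\sum_{t=1}^nh_t.\tag{11}$$

Let $Z_k=\sum_t\mathbb I\{k_t=k\}\zeta_t$, and define the constants

$$\rho=\frac{\Sigma_w+\eta}n,\qquad m_k=\frac{w_k\sigma_k}\rho,\qquad\Delta=n-\sum_km_k=\frac\eta\rho.$$

Then $D_k=\rho\,(m_k/T_k)Z_k$ almost surely. On $\xi$, the numbers $T_k-m_k$ are nonnegative by (3), and they sum to $\Delta$. Hence

$$m_k\le T_k\le m_k+\Delta\qquad\text{on }\xi.\tag{12}$$

*Step 2. The weighted loss.* On $\xi$ we have $D_k^2\le\rho^2Z_k^2$. By (11), $\sum_k\mathbb EZ_k^2\le\sum_k\mathbb ET_k=n$. This gives the first inequality.

*Step 3. The total loss.* Write

$$\sum_kD_k=\rho\sum_{t=1}^n\zeta_t-\rho\sum_k\Big(1-\frac{m_k}{T_k}\Big)Z_k.$$

By (11), $\|\sum_t\zeta_t\|_2\le\sqrt n$. On $\xi$, (12) shows that $0\le1-m_k/T_k\le\Delta/(m_k+\Delta)$. It also shows that $Z_k$ agrees on $\xi$ with $\sum_th_t\zeta_t$, where

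$$h_t=\mathbb I\{k_t=k,\ T_{k,t}\le m_k+\Delta\}.$$

These $h_t$ are determined by the past and $k_t$, and their sum never exceeds $m_k+\Delta$. So (11) gives $\|Z_k\mathbb I\{\xi\}\|_2\le\sqrt{m_k+\Delta}$. By the triangle inequality,

$$\Big\|\mathbb I\{\xi\}\sum_kD_k\Big\|_2\le\rho\sqrt n+\sum_k\frac{\rho\Delta}{\sqrt{m_k+\Delta}}=\frac1{\sqrt n}\Big(\Sigma_w+\eta+\sum_k\eta\sqrt{\frac{\Sigma_w+\eta}{w_k\sigma_k+\eta}}\Big).$$

Each term of the last sum is at most $d$, because $w_k\sigma_k\ge\lambda_{\min}\Sigma_w$. ■

### C.2 Symmetric Distributions

**Proof of Proposition 4** Fix $k$ and replace $Y_{k,i}$ by $-Y_{k,i}$ for all $i$. This preserves the joint law of the samples. It also preserves every sample variance, and hence the entire sequence of pulls. Thus $D_k$ changes sign, while $D_q$ is unchanged for $q\ne k$. The integrable variable $D_kD_q$ has the same law as its negative, so its mean is zero. ■

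## Appendix D. Proof of the Regret Bounds

**Proof of Theorem 5** By Lemma 2, Proposition 3 applies with $\eta=30\beta r$. Adding the contribution of $\xi^C$ from Lemma 1 gives

$$nR_n\le2\Sigma_w\eta+\eta^2+\frac{\beta^2}n,\qquad n\bar R_n\le2\Sigma_w(\eta+Kd)+(\eta+Kd)^2+\frac{\beta^2}n.\tag{13}$$

The first inequality yields (5), since $1/n\le r^2\le r$ and $\Sigma_w\le\beta$.

For (4), let $\theta=\min\{1/(\lambda_{\min}\sqrt n),\,(K/n)^{1/6}\}$, so that $1/n\le\theta\le1$. The denominator $\lambda_{\min}\Sigma_w+\eta$ in the definition of $d$ is at most $\Sigma_w+\eta$. It is also at least $\lambda_{\min}(\Sigma_w+\eta)$ and at least $\eta$. Since $\Sigma_w+\eta\le31\beta$, it follows that

$$\eta\le d\le\min\Big\{\frac\eta{\sqrt{\lambda_{\min}}},\ \sqrt{\eta(\Sigma_w+\eta)}\Big\}\le31\beta\theta.$$

As $K\ge2$, this gives $\eta+Kd\le47K\beta\theta$. The second inequality in (13) now yields

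$$n\bar R_n\le(47+47^2+1)K^2\beta^2\theta\le2300\,K^2\beta^2\theta,$$

which is (4). The assertion for symmetric arms follows from Proposition 4. ■
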